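# Auditing Austerity: Sharp Bias Bounds for Approximate Metropolis-Hastings from Moments of the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much bias can an approximate Metropolis-Hastings (MH) test create if it is accurate only on average? Korattikara, Chen and Welling bounded the bias by the worst error in the acceptance probability multiplied by a mixing time. We replace the worst error by $\delta_p$, the $L^p$ average of the violation of detailed balance, and find the right multiplier for every $p\in[2,\infty]$ and every spectrum of the exact chain. For finite $p$ the bias is $O(p\,\delta_p\,\gamma^{-1/p}\ell^{1-2/p})$, where $\gamma$ is the spectral gap and $\ell=\min_k k/\sqrt{\lambda_k}$ is computed from the higher eigenvalues. For $p=\infty$ the multiplier is given by a recursion over the whole spectrum. The state space is arbitrary and the approximate chain need not be reversible. The sequential test itself attains these bounds, up to a constant that depends only on $p$.

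## 1 Introduction

Korattikara et al. (2014) proposed to make the MH decision with a sequential test that usually reads only part of the data. The test sometimes errs, so the chain settles on a distribution $\mathcal S_\epsilon$ that differs from the posterior $\mathcal S_0$. Their main theorem bounds the difference in total variation. Suppose the exact kernel satisfies the *contraction condition* $d_v(P\mathcal T_0,\mathcal S_0)\le\eta\,d_v(P,\mathcal S_0)$ for all $P$, with $\eta<1$, and no acceptance probability is off by more than $\Delta_{\max}$. Then

$$d_v(\mathcal S_0,\mathcal S_\epsilon)\le\frac{\Delta_{\max}}{1-\eta}.\tag{1}$$

Bounds of this kind are known under uniform ergodicity (Mitrophanov, 2005; Alquier et al., 2016), Wasserstein contraction or drift conditions (Pillai and Smith, 2014; Rudolf and Schweizer, 2018), and a spectral gap (Negrea and Rosenthal, 2021). All of them charge a full mixing or relaxation time. The survey of Rudolf et al. (2024) points out that this can be very pessimistic for multimodal targets.

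Two lines of work do better in special settings. Lin et al. (2023, 2026) reduce the charge to roughly the square root of the relaxation time for Gibbs samplers, under spatial mixing or entropy factorization. O'Cinneide (1993) and Thiede et al. (2015) give entrywise bounds for finite chains, in terms of the number of states or of hitting probabilities. On the negative side, Zhang et al. (2020) use a walk on a long line to show that any stateless inexact mini-batch test can be badly biased.

We show that the square root is one end of a scale. Control of the $p$-th moment of the error costs only the $p$-th root of the relaxation time, times a factor that stays bounded when the target has a few modes, each of them easy to explore. We also show that no better bound can be deduced from lower bounds on the eigenvalues, whatever those lower bounds are. Moments suit the sequential test because its error grows with the length of the proposed move, and Gaussian proposals are unbounded.

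Our starting point is that the stationary flow across each level set of $d\mathcal S_\epsilon/d\mathcal S_0$ must balance. The resulting inequality is a level-by-level analogue, for jump chains, of the estimate of Bogachev and Röckner (1995) for diffusions. The quantity $k/\sqrt{\lambda_k}$, and the use of test functions on disjoint ranges of values, come from the improved Cheeger inequality of Kwok et al. (2013). Gozlan and Herry (2018) use higher eigenvalues in a related way to prove concentration. We also use the truncation method (Bakry et al., 1995) and the polynomial method for bounding distances (Chung et al., 1996).

Section 2 defines the spectral quantities and Section 3 our measure of error, which Section 4 bounds for the sequential test. Section 5 states the upper and lower bounds. We give examples in Section 6 and conclude in Section 7. The proofs are in the appendices.

## 2 The Exact Chain and its Spectrum

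The exact chain proposes $\theta'\sim q(\cdot|\theta)$ and accepts with probability $P_a=\min(1,e^\Lambda)$, where $\Lambda(\theta,\theta')$ is the logarithm of the MH ratio. Detailed balance says that the measure

$$Q(d\theta,d\theta')=\mathcal S_0(d\theta)\,q(d\theta'|\theta)\,P_a(\theta,\theta')$$

is symmetric. The Dirichlet form of $\mathcal T_0$ is $\mathcal D(f)=\frac12\int(f(\theta)-f(\theta'))^2\,dQ$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal S_0)$.

For $j\ge1$, let $\lambda_j$ be the supremum of all $\lambda\in[0,1]$ such that $\mathcal D(f)\ge\lambda\|f\|_2^2$ on some subspace of $L^2(\mathcal S_0)$ of codimension at most $j$. On a finite space these are the nontrivial eigenvalues of $I-\mathcal T_0$, capped at 1 and padded with ones. We call them the eigenvalues in general. We assume throughout that the gap $\gamma=\lambda_1$ is positive. It satisfies the Poincaré inequality $\mathcal D(f)\ge\gamma\operatorname{Var}_{\mathcal S_0}(f)$.

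For $2\le p<\infty$, define

$$\ell=\min_{k\ge1}\frac{k}{\sqrt{\lambda_k}},\qquad \mathcal K_p=\gamma^{-1/p}\,\ell^{\,1-2/p}.\tag{2}$$

For $p=\infty$ we count eigenvalues scale by scale. Let $n_i=\#\{j\ge1:\lambda_j\le4^i\}$ for $i\in\mathbb Z$. Start from $K_i=1$ for all sufficiently negative $i$, and set

$$K_{i+1}=K_i+\min(K_i,n_i),\qquad \mathcal K_\infty=K_0.\tag{3}$$

We have $\ell\le\gamma^{-1/2}$, and $K_i$ at most doubles at each step. Hence $1\le\mathcal K_p\le\gamma^{-1/2}$ for every $p\in[2,\infty]$.

## 3 Approximate MCMC and the Imbalance of a Move

An approximate chain $\mathcal T_\epsilon$ uses the same proposal and accepts with probability $P_{a,\epsilon}=P_a+\Delta$.

If $\Delta_{\max}$ is all we know about the test, (1) cannot be improved by more than a constant. Take two states of equal mass, with $q(1|0)=1$ and $q(0|1)=a\le1/2$. Then $1-\eta=2a$, and raising $P_a(0,1)$ from $a$ to $a+\Delta$ creates a bias of $\Delta/(4a+2\Delta)$. What matters here is the error relative to $P_a$.

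**Assumption 1.** We have $P_{a,\epsilon}=\kappa P_a$, where $\kappa$ is finite and $\kappa\ge b$ for a constant $b\in(0,1]$.

The lower bound is mild. It holds with $b=1/2$ whenever the test, given the uniform variable of the MH step, reaches the correct decision at least half of the time.

An error that affects a move and its reverse equally preserves detailed balance. We therefore define the *imbalance* of a move by

$$r(\theta,\theta')=\left[\log\frac{\kappa(\theta,\theta')}{\kappa(\theta',\theta)}\right]_+.\tag{4}$$

We average it over one step of the approximate chain at stationarity, counting a rejection as zero:

$$\delta_p=\left(\int r(\theta,\theta')^p\,P_{a,\epsilon}(\theta,\theta')\,q(d\theta'|\theta)\,\mathcal S_\epsilon(d\theta)\right)^{1/p}.\tag{5}$$

The corresponding essential supremum is $\delta_\infty$. One can bound $\delta_p$ without knowing $\mathcal S_\epsilon$, since $\delta_p^p\le\sup_\theta\int r^p\,q(d\theta'|\theta)$.

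## 4 Imbalance of the Sequential Test

We recall the test of Korattikara et al. (2014), for positive likelihoods and $\epsilon\le1/2$. Let $l_i=\log p(x_i;\theta')-\log p(x_i;\theta)$ for $i=1,\dots,N$, with mean $\mu$ and standard deviation $\sigma_l$. Draw $u$ uniformly from $[0,1]$ and define $\mu_0$ by $N(\mu-\mu_0)=\Lambda-\log u$. The threshold $\mu_0$ does not involve the data, and the exact rule accepts if $\mu>\mu_0$.

The test reads the data in random order, in $J=\lceil N/m\rceil$ mini-batches of size $m$. After batch $j$ it forms the interval

$$I_j=[\bar l_j-G_js_j,\ \bar l_j+G_js_j].$$

Here $\bar l_j$ is the running mean, $s_j$ is its estimated standard error with the finite population correction, and $G_j$ is the $(1-\epsilon)$ quantile of the Student distribution. The last interval is $I_J=\{\mu\}$. The test stops at the first $j$ with $\mu_0\notin I_j$, and accepts if $\bar l_j>\mu_0$.

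Let $\Pi_j$ send a real number to the nearest point of $I_j$, and define

$$W=N\big(\Pi_1\circ\cdots\circ\Pi_{J-1}(\mu)-\mu\big).$$

This variable is zero whenever all the intervals cover $\mu$. The *Gaussian model* of Korattikara et al. treats the $\bar l_j$ as jointly normal and $\sigma_l$ as known, and uses the normal quantile for $G_j$. We prove the following in Appendix A.

**Proposition 1.** *For any dataset, $P_{a,\epsilon}=\mathbb E\min(1,e^{\Lambda+W})$, and*

$$\kappa\ge\mathbb P(W\ge0),\qquad r\le[\log\mathbb E e^W]_+.\tag{6}$$

*In the Gaussian model, Assumption 1 holds with $b=1/2$. Moreover, with $\omega=N\sigma_l/\sqrt m$ and $c_\epsilon=2\epsilon(1+\log J)$,*

$$r\le\log\big(1+c_\epsilon\,\omega^2e^{\omega^2/2}\big)\le(c_\epsilon+\tfrac12)\,\omega^2.\tag{7}$$

In this model the imbalance is thus of second order in the noise level $\omega$. The error $|\Delta|$ is of first order at $\Lambda=0$, where it equals $\mathbb E(1-e^W)_+$.

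## 5 Error Analysis and Optimality

In 5.1 we bound the error in the stationary distribution. In 5.2 we show that the bound is attained and discuss the choice of the test.

### 5.1 Error in the Stationary Distribution

Our main result is proved in Appendix B.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\mathcal S_\epsilon\ll\mathcal S_0$ be stationary for $\mathcal T_\epsilon$. Then for every $p\in[2,\infty]$,*

$$d_v(\mathcal S_0,\mathcal S_\epsilon)\le\frac{C_p}{\sqrt b}\,\mathcal K_p\,\delta_p,\tag{8}$$

*where $C_p=96p$ for finite $p$ and $C_\infty=2000$.*

We have not optimized the constants. The proof uses nothing about $P_a$ except detailed balance, so it also covers random-scan Gibbs sampling of binary variables.

Under the contraction condition, absolute continuity is automatic and a further additive error can be allowed (Appendix C).

**Corollary 3.** *Suppose the contraction condition and Assumption 1 hold. Then $\gamma\ge1-\eta$, and $\mathcal T_\epsilon$ has a unique stationary distribution $\mathcal S_\epsilon$, which satisfies $\mathcal S_\epsilon\ll\mathcal S_0$. Let $\tilde P_a$ be an arbitrary acceptance probability and $\tilde{\mathcal S}$ a stationary distribution of its chain. Then for every $p\in[2,\infty]$,*

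$$d_v(\mathcal S_0,\tilde{\mathcal S})\le\frac{C_p}{\sqrt b}\,\mathcal K_p\,\delta_p+\frac{\sup|\tilde P_a-P_{a,\epsilon}|}{b(1-\eta)}.\tag{9}$$

The choice $P_{a,\epsilon}=P_a$ has $b=1$ and $\delta_p=0$, and turns (9) into exactly (1).

To see the gain in the original notation, suppose $P_a\ge a$ on all proposed moves and $\Delta_{\max}\le a/2$. Then we may take $b=1/2$, and $r\le3\Delta_{\max}/a$. For every finite $p\ge2$, (8) gives

$$d_v(\mathcal S_0,\mathcal S_\epsilon)\le\frac{410\,p\,\ell^{\,1-2/p}}{a}\cdot\frac{\Delta_{\max}}{(1-\eta)^{1/p}}.$$

### 5.2 Optimality and Test Design

The next result, proved in Appendix D, shows that $\mathcal K_p$ is the right multiplier for every spectrum.

**Theorem 4.** *Fix $p\in[2,\infty]$, $\delta>0$ and any sequence $0<\lambda_1\le\lambda_2\le\dots\le1/256$. Compute $\mathcal K_p$ from this sequence. Let $0<\epsilon\le0.15$, $m\ge2$ and $N\ge2m$. Then there are a model with finite parameter space, a prior, a dataset of size $N$ and a proposal such that:*

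1. *the $j$-th eigenvalue of the exact chain is at least $\lambda_j$, for every $j$;*
2. *the sequential test satisfies Assumption 1 with $b=1/2$, and $\delta_p\le\delta$;*
3. *$d_v(\mathcal S_0,\mathcal S_\epsilon)\ge\frac1{600}\min(1,\mathcal K_p\delta)$.*

Raising eigenvalues cannot increase $\mathcal K_p$. So, among all problems with properties 1 and 2, the largest bias is of order $\min(1,\mathcal K_p\delta)$. The upper and lower bounds differ by a factor $O(p)$ for finite $p$, and by a universal factor for $p=\infty$.

The factor $p$ in $C_p$ cannot be removed. For an integer $p$, take $\lambda_1=4^{-p-4}$ and $\lambda_j=4^{-4}$ for $j\ge2$. Then $\mathcal K_p$ is bounded by a universal constant, while $\mathcal K_\infty=16(p+1)$. Since $\delta_p\le\delta_\infty$, the claim follows from the case $p=\infty$ of Theorem 4.

Korattikara et al. choose $m$ and $\epsilon$ by minimizing data usage subject to a bound on the average of $|\Delta|$. Proposition 1 and Theorem 2 suggest constraining the $p$-th moment of $[\log\mathbb Ee^W]_+$ instead. This guarantees a bias bound with multiplier $\mathcal K_p$. A short trial run can miss the rare moves that dominate a high moment, so an analytic bound such as (7) is safer when $p$ is large.

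## 6 Examples

### 6.1 Gaussian Random Walk Proposals

Let $q(\cdot|\theta)=\mathcal N(\theta,\sigma^2I_d)$, and suppose each $\log p(x_i;\cdot)$ is $L$-Lipschitz. Then $\sigma_l\le L|\theta'-\theta|$. A $\chi^2_d$ variable has $L^p$ norm at most $d+2p$. In the Gaussian model, (7) therefore gives

$$\delta_p\le(c_\epsilon+\tfrac12)\,\frac{N^2L^2\sigma^2}{m}\,(d+2p)\qquad(2\le p<\infty).\tag{10}$$

This needs no uniform bound on the imbalance and no compactness of the parameter space.

Andrieu et al. (2024) prove that $\gamma\ge10^{-4}a\sigma^2e^{-2Ad\sigma^2}$ if the negative log-posterior is $a$-strongly convex with an $A$-Lipschitz gradient. This covers logistic regression with a Gaussian prior. In the Gaussian model, with the data, $m$ and $\epsilon$ fixed, the bias is then $O(\sigma)$ as $\sigma\to0$. It vanishes even though the chain slows down.

### 6.2 Multimodal Posteriors

Let $\mathcal S_0=\sum_{i=1}^kw_i\mathcal S^{(i)}$. Suppose the MH chain with proposal $q$ for each component has gap at least $\gamma_*\le1$. Then $\lambda_k\ge\gamma_*$, by an argument familiar for mixtures (Koehler et al., 2024). A minimum of two sums is at least the sum of the termwise minima, so the Dirichlet forms satisfy $\mathcal D\ge\sum_iw_i\mathcal D^{(i)}$. Hence $\mathcal D(f)\ge\gamma_*\|f\|_2^2$ whenever $f$ has mean zero under every component. Theorem 2 now gives

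$$d_v(\mathcal S_0,\mathcal S_\epsilon)\le\frac{96p}{\sqrt b}\left(\frac{k}{\sqrt{\gamma_*}}\right)^{1-2/p}\frac{\delta_p}{\gamma^{1/p}}.$$

The barriers between the modes enter only through $\gamma^{-1/p}$. In the setting of (10), we may take $p$ as large as we like.

### 6.3 Two Spectra with the Same Gap

Consider first $\lambda_j=\min(1,j^4\gamma)$. Here $\ell\asymp\gamma^{-1/4}$, and $\mathcal K_\infty\le1+\sum_{i<0}n_i=O(\gamma^{-1/4})$.

Now let $k=\lceil\gamma^{-1/4}\rceil$, with $\lambda_j=\gamma$ for $j<k$ and $\lambda_j=1$ otherwise. Again $\ell\asymp\gamma^{-1/4}$. But $K_i$ doubles until it reaches $k-1$ and then gains $k-1$ per scale, so $\mathcal K_\infty\asymp\gamma^{-1/4}\log(1/\gamma)$ as $\gamma\to0$.

The two numbers $\gamma$ and $\ell$ therefore determine the worst case for each finite $p$, but not for $p=\infty$.

## 7 Conclusions and Future Work

We have found the order of the worst-case bias of an approximate MH test, given any moment of order $p\ge2$ of its imbalance and any lower bounds on the eigenvalues of the exact chain. A particular chain may of course do better than the worst one in its class. Our results concern the stationary distribution, and they do not show that the sequential test saves data on a given problem. Finite-time bounds with the same multipliers, and the exact dependence on $p$ for each fixed spectrum, remain to be found.

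## A Proof of Proposition 1

If the prior or the proposal makes $P_a=0$, then $\mu_0=+\infty$ and the test rejects. So we may assume that $\Lambda$ is finite.

Fix the order of the data, and put $t_J=\mu$ and $t_j=\Pi_j(t_{j+1})$. Almost surely $\mu_0$ is not an endpoint of any $I_j$. We claim that the test, if it reaches batch $j$, accepts exactly when $\mu_0<t_j$. If $\mu_0\notin I_j$, this holds because $t_j$ and $\bar l_j$ both lie in $I_j$. If $\mu_0$ is interior to $I_j$, then $t_j$ and $t_{j+1}$ are on the same side of $\mu_0$, and the claim follows by backward induction.

Since $W=N(t_1-\mu)$, the test accepts exactly when $\log u<\Lambda+W$. This gives the formula for $P_{a,\epsilon}$ and the bound on $\kappa$.

Reversing the move negates every $l_i$, and hence $W$. It also negates $\Lambda$. An increasing and a decreasing function of $W$ have nonpositive covariance, so

$$P_{a,\epsilon}(\theta,\theta')=\mathbb E\big[e^{\Lambda+W}\min(1,e^{-\Lambda-W})\big]\le e^\Lambda\,\mathbb E[e^W]\,P_{a,\epsilon}(\theta',\theta).$$

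Dividing by $P_a(\theta,\theta')=e^\Lambda P_a(\theta',\theta)$ proves (6).

In the Gaussian model, $W$ is an odd function of the centered normal vector $(\bar l_j-\mu)_j$. So $W$ is symmetric and $\kappa\ge1/2$. The point $\Pi_j(t)$ lies between $t$ and $\Pi_j(\mu)$, so by induction

$$|W|\le N\max_j\operatorname{dist}(\mu,I_j)=\max_{j<J}\,\omega_j(|\zeta_j|-G)_+.$$

Here the $\zeta_j$ are standard normal, $G\ge0$ is the normal quantile, and $\omega_j=Ns_j\le\omega/\sqrt j$. For $t\ge0$ we have $\mathbb P(|\zeta_j|>G+t)\le2\epsilon e^{-t^2/2}$. Therefore

$$\mathbb Ee^W-1=\mathbb E\cosh W-1\le2\epsilon\sum_{j<J}\int_0^\infty\omega_j\sinh(\omega_jt)\,e^{-t^2/2}dt\le2\epsilon\sum_{j<J}\omega_j^2e^{\omega_j^2/2}.$$

The last sum is at most $(1+\log J)\,\omega^2e^{\omega^2/2}$, which gives (7). ∎

## B Proof of Theorem 2

We first prove a lemma that reduces the problem to the real line. We then treat finite and infinite $p$ separately.

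### B.1 Upper Bound Based on Level Sets

Write $x,y$ for states. Let $h=d\mathcal S_\epsilon/d\mathcal S_0$, $\kappa^*(x,y)=\kappa(y,x)$ and $M=\kappa Q$. Since $P_{a,\epsilon}\le1$, the first marginal of $M$ is at most $\mathcal S_0$. Also $\delta_p^p=\int r^ph(x)\,dM$ for finite $p$.

At stationarity the flow out of a set $A$ equals the flow into it. By the symmetry of $Q$, this reads

$$\int_{A\times A^c}h(x)\,\kappa\,dQ=\int_{A\times A^c}h(y)\,\kappa^*\,dQ.\tag{11}$$

For $A=\{h=0\}$ the left side vanishes, so $\mathcal D(1_A)=Q(A\times A^c)=0$. Since $\gamma>0$, it follows that $h>0$ almost everywhere. Put $g=\log h$.

**Lemma 5.** *For every bounded Lipschitz function $\phi$ on $\mathbb R$,*

$$b\,\mathcal D(\phi\circ g)\le\int 2r\int_{g(x)}^{g(x)+2r}\phi'(t)^2\,e^{g(x)-t}\,dt\;dM(x,y).$$

*Proof.* Let $U_t=\{(x,y):g(x)\le t<g(y)\}$. By (11) with $A=\{g\le t\}$,

$$a(t):=\int_{U_t}(h(y)-h(x))\,\kappa^*\,dQ=\int_{U_t}h(x)(\kappa-\kappa^*)\,dQ.$$

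Both integrals are finite. Subtracting the first from twice the second gives

$$a(t)=\int_{U_t}\big[2h(x)(\kappa-\kappa^*)-(h(y)-h(x))\kappa^*\big]\,dQ.$$

On $U_t$ the integrand is at most $2h(x)r\kappa$, because $1-\kappa^*/\kappa\le r$. It is positive only if $\kappa>\kappa^*$ and $h(y)/h(x)<2e^r-1\le e^{2r}$. In that case $t<g(x)+2r$. Hence

$$a(t)\le\int2r\,h(x)\,1\{g(x)\le t<g(x)+2r\}\,dM.\tag{12}$$

When $g(x)<g(y)$, the Cauchy-Schwarz inequality gives

$$\big(\phi(g(y))-\phi(g(x))\big)^2\le(h(y)-h(x))\int_{g(x)}^{g(y)}\phi'(t)^2e^{-t}\,dt.$$

Integrate over $\{g(x)<g(y)\}$ against $\kappa^*Q\ge bQ$. This yields $b\,\mathcal D(\phi\circ g)\le\int\phi'(t)^2e^{-t}a(t)\,dt$, and (12) completes the proof. ∎

### B.2 Proof of Theorem 2 for Finite $p$

Assume $\delta_p<\infty$. Put $f=h^{1/p}$. To each pair $(x,y)$ attach the number $R=2rf(x)/p$ and the interval $\Gamma=[f(x),f(x)e^{2r/p})$.

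Let $\psi$ be Lipschitz, with $\psi'$ compactly supported in $(0,\infty)$. Substituting $s=e^{t/p}$ in Lemma 5 gives

$$b\,\mathcal D(\psi\circ f)\le Z(\psi):=\int R\int_\Gamma\psi'(s)^2\left(\frac{f(x)}{s}\right)^{p-1}ds\;dM.\tag{13}$$

The form $Z$ is additive over functions whose derivatives live on disjoint intervals.

For an interval $T\subset(0,\infty)$, define

$$v_T(x,y)=\frac p{2r}\int_{T\cap\Gamma}\frac{ds}s\in[0,1],\qquad E(T)=\int v_T\,R^p\,dM,$$

with $v_T=0$ when $r=0$. Then $E$ is an atomless measure of total mass $(2\delta_p/p)^p$. Fix $k$ attaining the minimum in (2), and put $\lambda=b\lambda_k\le1$.

**Step 1: one interval.** For a compact interval $T\subset(0,\infty)$, let $\tau(s)=\operatorname{dist}(s,T^c)$ and $\psi_T=\tau^{p/2}$. For $s\in\Gamma$,

$$\tau(s)\frac{f(x)}s\le\tau(f(x))+f(x)\left(1-\frac{f(x)}s\right)\le\tau(f(x))+R.$$

Insert this in (13), then apply the Hölder and Minkowski inequalities for the measure $v_TM$:

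$$Z(\psi_T)\le\frac{p^2}4\int v_T\,R^2\big(\tau(f(x))+R\big)^{p-2}dM\le\frac{p^2}4E(T)^{2/p}\Big(\|\tau\circ f\|_p+E(T)^{1/p}\Big)^{p-2}.\tag{14}$$

Call $T$ *good* if $Z(\psi_T)\ge\lambda\|\psi_T\circ f\|_2^2=\lambda\|\tau\circ f\|_p^p$. We claim that a good interval satisfies

$$Z(\psi_T)\le p^p\lambda^{1-p/2}E(T).\tag{15}$$

This is clear from (14) if $E(T)=0$. Otherwise define $z\ge0$ by $Z(\psi_T)=\lambda z^pE(T)$. Then (14) gives $\lambda z^p\le\frac{p^2}4(z+1)^{p-2}$. If $z\ge p$, then $(1+1/z)^{p-2}\le e$, and so $\lambda z^2\le p^2$. Thus $z\le p/\sqrt\lambda$ in either case, which is (15).

**Step 2: few intervals are bad.** Among intervals with disjoint interiors, at most $k$ fail to be good. If $k+1$ failed, the functions $\psi_T\circ f$ would be nonzero with disjoint supports. By (13) and the additivity of $Z$, we would have $\mathcal D\le\lambda'\|\cdot\|_2^2$ on their span, for some $\lambda'<\lambda_k$. This span meets every subspace of codimension at most $k$ nontrivially, contradicting the definition of $\lambda_k$.

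**Step 3: crossing a band.** Let $I=[s_0,s_1]\subset(0,\infty)$, and put $\alpha=\mathcal S_0(f\le s_0)$ and $\beta=\mathcal S_0(f\ge s_1)$. Cut $I$ into $3k$ equal intervals. At most $k$ are not good, and at most $k$ have $E(T)>E(I)/k$. Choose $k$ of the others, and define

$$\Psi(s)=\sum_T\int_0^s|\psi_T'|,$$

summing over the chosen intervals. By (15), $Z(\Psi)\le p^p\lambda^{1-p/2}E(I)$.

The function $\Psi$ is constant on each side of $I$ and rises by $2k(|I|/6k)^{p/2}$ across it. So $\operatorname{Var}(\Psi\circ f)\ge4\alpha\beta k^2(|I|/6k)^p$. The Poincaré inequality and (13) now give

$$4\alpha\beta\,|I|^p\le A^pE(I),\qquad A=6p\,\mathcal K_p/\sqrt b.\tag{16}$$

**Step 4: summing over bands.** Let $c>0$ be a median of $f$ under $\mathcal S_0$. For $j\in\mathbb Z$, apply (16) to $[c+2^{j-1},c+2^j]$, where $\alpha\ge1/2$. When $2^j<c$, apply it also to $[c-2^j,c-2^{j-1}]$, where $\beta\ge1/2$. When $2^j\ge c$, the event $\{f\le c-2^j\}$ is null. All these bands have disjoint interiors, so

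$$\|f-c\|_p^p\le\sum_j2^{(j+1)p}\,\mathcal S_0(|f-c|\ge2^j)\le(4A)^p(2\delta_p/p)^p.$$

Thus $\|f-c\|_p\le48\,\mathcal K_p\delta_p/\sqrt b$. Since $\|f\|_p=1$, we also have $|1-c|\le\|f-c\|_p$. Finally,

$$d_v(\mathcal S_0,\mathcal S_\epsilon)=\int(1-f^p)_+\,d\mathcal S_0\le p\,\|f-1\|_p\le96p\,\mathcal K_p\delta_p/\sqrt b.\qquad∎$$

### B.3 The Length of a Birth-Death Chain

For $p=\infty$ we need to know how long a nearest-neighbour chain with a given spectrum can be.

**Lemma 6.** *Consider an irreducible birth-death chain $\mathcal T$ on $\{0,\dots,D\}$ with stationary law $\pi$. Let $0=\xi_0<\xi_1\le\dots\le\xi_D\le2$ be the eigenvalues of $I-\mathcal T$, and let $\nu_i=\#\{j\ge1:\xi_j\le4^i\}$. Let $K^\nu_i$ solve (3) with $\nu_i$ in place of $n_i$. If $B\ge6$ is an integer with $4^{-B}<\sqrt{\pi_0\pi_D}$, then $D\le4BK_1^\nu$.*

*Proof.* The symmetrized version of $I-\mathcal T$ is tridiagonal, with orthonormal eigenvectors $e_j$ and $e_0=\sqrt\pi$. A polynomial $P$ of degree less than $D$ in this matrix has zero corner entry, so $\sum_jP(\xi_j)e_j(0)e_j(D)=0$. By the Cauchy-Schwarz inequality,

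$$\sqrt{\pi_0\pi_D}\,|P(0)|\le\max_{j\ge1}|P(\xi_j)|\qquad(\deg P<D).\tag{17}$$

Let $H_i=B+\sum_{l<i}\nu_l$. Fix $i\le i'$ and put $a=2^{i'-i+2}$. Define the Fejér polynomial $F$ by

$$F(4^{i'}\sin^2\varphi)=\left(\frac{\sin a\varphi}{a\sin\varphi}\right)^2.$$

It has degree $a-1$, with $F(0)=1$ and $0\le F(x)\le4^{i-2}/x$ on $(0,4^{i'}]$. Consider

$$P(x)=F(x)^{H_{i-1}}\prod_{0<\xi_j\le4^{i-1}}\Big[\Big(1-\frac x{\xi_j}\Big)F(x)\Big]\prod_{\xi_j>4^{i'}}\Big(1-\frac x{\xi_j}\Big).$$

It vanishes at all positive eigenvalues outside $(4^{i-1},4^{i'}]$. On that interval, $F\le1/4$ and the last product lies in $[0,1]$. Each bracket has modulus at most

$$4^{i-2}/\xi_j\le4^{\#\{l\le i-2\,:\,\xi_j\le4^l\}},$$

so the product of the brackets has modulus at most $4^{H_{i-1}-B}$. Hence $|P(\xi_j)|\le4^{-B}$ for all $j\ge1$, while $P(0)=1$.

By (17), $\deg P\ge D$. Since $\deg P\le aH_i+D-\nu_{i'}$, we obtain the first inequality below. Summing it gives the second:

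$$\nu_{i'}\le4\cdot2^{i'-i}H_i,\qquad H_{i'}\le4\cdot2^{i'-i}H_i\qquad(i\le i').\tag{18}$$

Now let $\Phi_i=\min_{l\le i}2^{i-l}H_l$, so that $\Phi_{i+1}=\min(2\Phi_i,H_{i+1})$. We claim that

$$\Phi_{i+1}\le\Phi_i+\min(\Phi_i,6\nu_i).$$

This is immediate if $\Phi_i=H_i$. Otherwise $\Phi_i=2^{i-l}H_l$ for some $l<i$. Then $H_{i-3}\le\Phi_i/2$, by the monotonicity of $H$ if $l\ge i-3$, and by (18) if $l<i-3$. So $\Phi_i/2\le H_i-H_{i-3}\le3\nu_i$, and the claim follows from $\Phi_{i+1}\le2\Phi_i$.

For very negative $i$ we have $\Phi_i=B\ge6$. Induction therefore gives $\Phi_i\le BK_i^\nu$. By (18), $D=\nu_1\le4\Phi_1\le4BK_1^\nu$. ∎

### B.4 Proof of Theorem 2 for $p=\infty$

Fix a finite $\delta>\delta_\infty$. Let $t_0\in\mathbb R$ and an integer $D\ge1$ be such that $\alpha=\mathcal S_0(g\le t_0)$ and $\beta=\mathcal S_0(g\ge t_0+2\delta D)$ are positive. We bound $D$ by building a birth-death chain.

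**Step 1: the chain.** Let $Y=(g(\theta)-t_0)/2\delta$ with $\theta\sim\mathcal S_0$. Independently, draw $U$ uniformly from $(0,1)$ and $V$ uniformly from $\{0,1\}$. Let $X$ be the point of $\{0,\dots,D\}$ nearest to $\lfloor Y+U\rfloor+V$, and let $\pi$ be its law. With $c_i=\frac12\mathbb P(\lfloor Y+U\rfloor=i)$, we have

$$\pi_i\ge c_{i-1}+c_i,\qquad\pi_0\ge\alpha/2,\qquad\pi_D\ge\beta.$$

Extend a function $\psi$ on $\{0,\dots,D\}$ linearly between the integers, and by constants outside $[0,D]$. Define

$$\mathcal C(\psi)=\sum_{i=0}^{D-1}c_i\big(\psi(i+1)-\psi(i)\big)^2=\tfrac12\,\mathbb E\,\psi'(Y+U)^2.$$

Since $r\le\delta$ almost everywhere for $M$, Lemma 5 gives $b\,\mathcal D(\psi(Y))\le2\,\mathcal C(\psi)$.

If $c_i=0$ for some $0\le i<D$, the unit step from $i$ to $i+1$ would give a nonconstant $\psi(Y)$ with zero Dirichlet form. This is impossible. So $\mathcal C$ is the Dirichlet form of an irreducible birth-death chain with stationary law $\pi$.

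**Step 2: its eigenvalues.** The Cauchy-Schwarz inequality gives $\mathbb E(\psi(Y+U)-\psi(Y))^2\le\mathcal C(\psi)$. Averaging over $V$ gives $\mathbb E(\psi(X)-\psi(Y+U))^2\le\mathcal C(\psi)$. Suppose $\psi(Y)$ lies in a subspace on which $\mathcal D\ge\lambda\|\cdot\|_2^2$, with $0<\lambda\le1$. Then

$$\|\psi\|_{L^2(\pi)}\le\|\psi(Y)\|_2+2\sqrt{\mathcal C(\psi)}\le4\sqrt{\mathcal C(\psi)/(b\lambda)}.$$

Taking a preimage under $\psi\mapsto\psi(Y)$ does not increase codimension. By the Courant-Fischer theorem, $\xi_j\ge b\lambda_j/16$.

Let $s$ be the least integer with $4^s\ge16/b$. Then $\nu_i\le n_{i+s}$. The recursion (3) is monotone, so $K_1^\nu\le K_{s+1}\le2^{s+1}\mathcal K_\infty$. Lemma 6 now gives

$$D\le64B\,\mathcal K_\infty/\sqrt b\qquad\text{for every integer }B\ge6\text{ with }4^{-B}<\sqrt{\alpha\beta/2}.\tag{19}$$

**Step 3: tails of $g$.** Let $g_0$ be a median of $g$, and put $z=\delta\mathcal K_\infty/\sqrt b$. For $t>0$, let $w$ be either $\mathcal S_0(g\ge g_0+t)$ or $\mathcal S_0(g\le g_0-t)$, and suppose $w>0$.

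Apply (19) with $D=\lfloor t/2\delta\rfloor$, taking $t_0=g_0$ or $t_0=g_0-2\delta D$ respectively. The bound is trivial if $D=0$. Since $\alpha\beta\ge w/2$, we may take $B=6+\lfloor\frac14\log_2(1/w)\rfloor$. Then

$$t\le2\delta(D+1)\le z\big(770+47\log(1/w)\big).$$

Hence $\mathcal S_0\big(|g-g_0|\ge z(770+47y)\big)\le2e^{-y}$ for all $y\ge0$. For $z\le1/2000$, integrating this tail gives

$$\int e^{|g-g_0|}\,d\mathcal S_0\le e^{770z}\,\frac{1+47z}{1-47z}\le1+2000z.$$

The last step holds because the middle expression is convex in $z$, equals 1 at $z=0$, and is below 2 at $z=1/2000$.

Let $h_0=e^{g-g_0}$. Since $h=h_0/\|h_0\|_1$, we have $\|h-h_0\|_1\le\|h_0-1\|_1$. Therefore

$$d_v(\mathcal S_0,\mathcal S_\epsilon)=\tfrac12\|h-1\|_1\le\|h_0-1\|_1\le2000z.$$

For $z>1/2000$ the bound $d_v\le2000z$ is trivial. Letting $\delta\downarrow\delta_\infty$ completes the proof. ∎

## C Proof of Corollary 3

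First we show that $d_v(P\mathcal T_0,P'\mathcal T_0)\le\eta\,d_v(P,P')$ whenever $P'\ll\mathcal S_0$. If $P'$ has density at most $C$, apply the contraction condition to the probability measure $\mathcal S_0+(P-P')/C$. The general case follows by approximation in total variation.

For bounded $f$ with mean zero, this gives $|\langle f,\mathcal T_0^tf\rangle|\le\eta^t\|f\|_1\|f\|_\infty$ for all $t$. So the spectral measure of $f$ is supported in $[-\eta,\eta]$. By density, $\gamma\ge1-\eta$.

Let $\mathcal T'$ be the kernel with proposal $q$ and acceptance probability $P_{a,\epsilon}-bP_a\in[0,1]$. Then

$$\bar{\mathcal T}:=\frac{\mathcal T_\epsilon+bI}{1+b}=\frac{\mathcal T'+b\mathcal T_0}{1+b}.$$

So $\bar{\mathcal T}$ contracts $d_v(P,P')$ by the factor $(1+b\eta)/(1+b)$ whenever $P'\ll\mathcal S_0$. It preserves absolute continuity, because $P_{a,\epsilon}=\kappa P_a$. Banach's fixed point theorem gives a stationary distribution $\mathcal S_\epsilon\ll\mathcal S_0$.

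Coupling the proposals and the decisions gives $d_v(\tilde{\mathcal S},\tilde{\mathcal S}\mathcal T_\epsilon)\le\sup|\tilde P_a-P_{a,\epsilon}|$. As in the proof of (1), the triangle inequality then yields

$$d_v(\tilde{\mathcal S},\mathcal S_\epsilon)\le\frac{\sup|\tilde P_a-P_{a,\epsilon}|}{1+b}+\frac{1+b\eta}{1+b}\,d_v(\tilde{\mathcal S},\mathcal S_\epsilon).$$

Rearranging and adding (8) proves (9). Taking $\tilde P_a=P_{a,\epsilon}$ in the last display proves uniqueness. ∎

## D Proof of Theorem 4

Like Zhang et al. (2020), we use a walk on a line that the test pushes in one direction. The work lies in making the line as long as the prescribed eigenvalues allow.

### D.1 Construction of the Exact Chain

Choose a starting scale $i_0\le-4$ with $n_{i_0}\ge1$, and put $\alpha=\lambda_1/4^{i_0}\le1$. Restart the recursion there:

$$K'_{i_0}=1,\qquad M_i=\min(K'_i,n_i),\qquad K'_{i+1}=K'_i+M_i.$$

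Since $n_{-4}=\infty$, we have $M_{-4}=K'_{-4}$. Call this number $D$. We can choose $i_0$ so that

$$D\,\alpha^{-1/p}\ge\mathcal K_p/32.\tag{20}$$

For $p=\infty$, take the first $i_0$ with $n_{i_0}\ge1$. This gives $D=\mathcal K_\infty/16$.

For finite $p$, take $2^{-i_0}\in(\ell/2,\ell]$. Then $i_0\le-4$, since $\ell\ge16$. The inequalities $\lambda_j\le j^2/\ell^2$ give $n_i\ge2^{i-i_0}$ for $i\ge i_0$. So $K'_i$ doubles at every step and $D\ge\ell/32$. Together with $\alpha\le\lambda_1\ell^2$, this gives (20).

Let $\tau_i=4^{-i}/24$ and $L=3\tau_{i_0}/\alpha$. We build a probability distribution on $[0,L]$. Place a fixed mass $(1-\alpha/3)/2\ge1/3$ at each endpoint. The remaining mass $\alpha/3$ is movable and sits at points that we call *sites*. Each site has:

- a *load*, which is its movable mass;
- a *spacing*, which is its distance to the next site on the left, or to 0;
- a positive integer *credit* $c$.

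After stage $i$ there will be $M_i$ sites with total credit $K'_i$, each satisfying

$$\text{load}\times\text{spacing}\ge4^{c-1}\tau_i.\tag{21}$$

At stage $i_0$ there is one site, at $L$, with credit 1.

At each stage $i=i_0+1,\dots,-4$, first add 1 to every credit. The total becomes $K'_i$, and (21) holds because $\tau_{i-1}=4\tau_i$. While there are fewer than $M_i\le K'_i$ sites, some site has credit at least 2, and we *split* it. If its spacing is $y$, we move mass $2\tau_i/y$ to a new site at distance $y/2$ on its left, and transfer one credit to the new site.

Before the split, the product in (21) is some $A\ge4\tau_i$, so at most half of the load moves. Afterwards the new site has product $\tau_i$, and the old one has product $A/2-\tau_i\ge A/4$. So (21) is preserved. A new site has credit 1 and is not split during the stage that creates it.

Let $0=y_0<\dots<y_D=L$ be the final points, with total masses $\pi_0,\dots,\pi_D$. Define

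$$q(k\pm1|k)=\frac1{\pi_k\,|y_{k\pm1}-y_k|}$$

whenever $k\pm1\in\{0,\dots,D\}$, and put the remaining probability on $k$.

We check that this is a valid proposal. By (21), a left move has probability at most $1/\tau_{-4}$. For right moves, consider a site created at stage $i>i_0$. Its load times the distance to its right neighbour starts at $\tau_i$. That distance is halved at most once per stage, including stage $i$. The site gains one credit per later stage, so it is split at most $-4-i$ times, and each split at most halves its load. The final product is therefore at least $\tau_{-4}/2$. The same bound holds at the origin, whose product starts at no less than $\tau_{i_0}$ and whose mass is fixed. So the probability of moving is at most $3/\tau_{-4}=9/32$.

The proposal is reversible for $\pi$. With target $\mathcal S_0=\pi$, the exact chain therefore has $P_a=1$.

### D.2 Eigenvalues of the Exact Chain

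Interpolate a function $\psi$ linearly between the points $y_k$. Then $\mathcal D(\psi)=\int_0^L\psi'^2$. If $\psi(0)=0$, then $\psi^2\le L\,\mathcal D(\psi)$ everywhere. So the gap is at least $1/L=8\lambda_1$.

Let $X_i$ be the position after stage $i$ of a randomly chosen particle of the total mass. Suppose a site at $x$ with spacing $y$ is split several times in stage $i$. The $l$-th split moves mass $\tau_i/d_l$ through the distance $d_l=2^{-l}y$. The contribution of this site to $\mathbb E(\psi(X_i)-\psi(X_{i-1}))^2$ is

$$\tau_i\sum_l\Big(\int\psi'\chi_l\Big)^2,\qquad\chi_l=d_l^{-1/2}\,1_{[x-d_l,\,x]}.$$

The Gram matrix of the $\chi_l$ has entries $2^{-|l-l'|/2}$, so its row sums are at most $3+2\sqrt2<6$. The contribution is thus at most $6\tau_i\int_{x-y}^x\psi'^2$. Different sites use disjoint intervals, and so

$$\mathbb E\big(\psi(X_i)-\psi(X_{i-1})\big)^2\le6\tau_i\,\mathcal D(\psi).$$

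Suppose $\psi$ vanishes at the origin and at the $M_i$ sites of stage $i$. Then $\psi(X_i)=0$. Since $\sum_{l>i}\sqrt{\tau_l}\le\sqrt{\tau_i}$, the triangle inequality gives

$$\|\psi\|_2^2\le6\tau_i\,\mathcal D(\psi)=4^{-i-1}\mathcal D(\psi).$$

For $2\le j\le D$, choose $i$ with $M_i<j\le M_{i+1}$. We have imposed at most $j$ linear conditions, so the $j$-th eigenvalue is at least $4^{i+1}$. This is at least $\lambda_j$, because $j\le n_{i+1}$. For $j>D$ the eigenvalue is 1 by definition. This proves property 1.

### D.3 Bias of the Sequential Test

Let $r_0=\min(\frac12,\delta\alpha^{-1/p})$. Take the prior $\pi$ on $\{0,\dots,D\}$ and a model with three outcomes. The first two have probabilities $ce^{(N-1)t\theta}$ and $ce^{-t\theta}$, where $t>0$ is chosen below and $c$ is small enough. The dataset contains the first outcome once and the second $N-1$ times.

The likelihood is constant, so $\mathcal S_0=\pi$ and $\mu=\Lambda=0$ for every move. For a right move, one $l_i$ equals $(N-1)t$ and the others equal $-t$. For a left move the signs are reversed.

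If the first mini-batch misses the exceptional point, then $I_1$ is a single point. So $W=-Nt$ for a right move and $W=Nt$ for a left move.

If the first mini-batch contains that point, then after $n$ points have been read,

$$|\bar l_j|=\frac{t(N-n)}n\le\frac{Nt}n\sqrt{\frac{N-n}{N-1}}=s_j.$$

Since $G_j\ge1$ for $\epsilon\le0.15$, every interval covers $\mu$, and $W=0$.

By Proposition 1, left moves are always accepted, and right moves are accepted with probability $m/N+(1-m/N)e^{-Nt}$. Since $m/N\le1/2<e^{-r_0}$, we can choose $t$ so that this probability equals $e^{-r_0}$. Assumption 1 then holds with $b=1/2$. The imbalance is $r_0$ on left moves and zero otherwise.

Detailed balance for the approximate chain gives $h(k)\propto e^{-r_0k}$. Since $\pi_0\ge1/3$, we have $h\le3$. By (21), the left moves have $Q$-mass

$$\sum_{k=1}^D\frac1{y_k-y_{k-1}}\le\frac{\alpha/3}{\tau_{-4}}=\frac\alpha{32}.$$

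Hence $\delta_p\le r_0\,\alpha^{1/p}\le\delta$, which proves property 2.

Finally, let $d=d_v(\mathcal S_0,\mathcal S_\epsilon)$. We may assume $d<1/3$. Both endpoints have mass at least $1/3$, so

$$e^{Dr_0}=\frac{h(0)}{h(D)}\le\frac{1+3d}{1-3d}.$$

Using (20),

$$d\ge\tfrac13\tanh(Dr_0/2)\ge\tfrac19\min(1,Dr_0)\ge\tfrac1{18}\min(1,\mathcal K_p\delta/32).$$

This proves property 3. ∎

## References

Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing* 26.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* 34.

Bakry, D., Coulhon, T., Ledoux, M. and Saloff-Coste, L. (1995). Sobolev inequalities in disguise. *Indiana University Mathematics Journal* 44.

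Bogachev, V. I. and Röckner, M. (1995). Regularity of invariant measures on finite and infinite dimensional spaces and applications. *Journal of Functional Analysis* 133.

Chung, F. R. K., Grigor'yan, A. and Yau, S.-T. (1996). Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Advances in Mathematics* 117.

Gozlan, N. and Herry, R. (2018). Multiple sets exponential concentration and higher order eigenvalues. arXiv:1804.06133.

Koehler, F., Lee, H. and Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv preprint.

Korattikara, A., Chen, Y. and Welling, M. (2014). Austerity in MCMC land: cutting the Metropolis-Hastings budget. *ICML*. arXiv:1304.5299.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S. and Trevisan, L. (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. *STOC*.

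Lin, N., Liu, Y. and Smith, A. (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

Lin, N., Smith, A. and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42.

Negrea, J. and Rosenthal, J. S. (2021). Approximations of geometrically ergodic reversible Markov chains. *Advances in Applied Probability* 53.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

Pillai, N. S. and Smith, A. (2014). Ergodicity of approximate MCMC chains with applications to large data sets. arXiv:1405.0182.

Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24.

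Rudolf, D., Smith, A. and Quiroz, M. (2024). Perturbations of Markov chains. arXiv:2404.10251.

Thiede, E., Van Koten, B. and Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications* 36.

Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*.
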